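# Quantile Probes Are Polynomially Universal for Stable Generic Aggregates of Historical and Streaming Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singh, Srivastava and Tirthapura estimate quantiles of a large history together with a stream of $m$ items, with an error proportional to $m$ alone. They ask which other aggregates can be treated in this model. We answer this, up to polynomial factors in communication, for all aggregates of a history and a set of $m$ distinct keys that are invariant under renaming of keys and change by at most one when a key is replaced.

Suppose such an aggregate can be estimated within $\alpha m$ by exchanging $s$ bits between stream and history, in any number of rounds. We prove that an algorithm holding the history can estimate it within $(\alpha+\epsilon)m$ from $\mathrm{poly}(s,\log|U|,1/\epsilon)$ exact quantiles of the stream, taken in a random order of the key universe $U$. The converse holds with a logarithmic overhead. When $|U|=O(m)$, membership tests can replace the quantiles, so interactive communication and ordinary query complexity agree up to the same losses. The result is information-theoretic, and the polynomial has large degree.

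## 1 Introduction

An aggregate of historical and streaming data is a real number $f(\mathcal H,R)$. The stream $R$ is a set of $m$ distinct keys from a finite universe $U$, where $|U|\ge4$. The history $\mathcal H$ is any structure over these keys, such as a collection of tables or a graph. Formally, histories form a set on which the permutations of $U$ act.

**DEFINITION 1.** *The aggregate $f$ is* generic *if $f(y\mathcal H,yR)=f(\mathcal H,R)$ for every permutation $y$ of $U$. It is* stable *if replacing one key of $R$ changes $f$ by at most one.*

Examples include the number of distinct keys in the union, the number of historical groups touched by the stream, and the size of the largest matching or independent set among the stream's keys in a historical graph. The rank of a given value is another, when the history records the value attached to each key.

For quantiles, Singh, Srivastava and Tirthapura [1] obtain error $\epsilon m$ with little memory and few disk accesses per query, however large the history grows. They close by asking about other aggregates, and about the tradeoff between accuracy, memory and disk accesses. A general answer has to account for every sketch of the stream, every index on the history, and every way of letting one guide the other. We show that for stable generic aggregates, all of these can be replaced by quantile queries on the stream.

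### 1.1 Problem

In a *protocol* of cost $s$, Alice holds $R$ and Bob holds $\mathcal H$. They share random coins and exchange at most $s$ bits, after which Bob outputs an estimate. Section 3 explains how this covers algorithms with a memory and a disk.

A *probe algorithm* knows $\mathcal H$ and is given a uniformly random total order $\pi$ on $U$. It sees $R$ only through adaptive *quantile probes*: it names a rank $j$ and receives the $j$th key of $R$ in the order $\pi$. We also consider algorithms that make *membership tests* "is $u\in R$?".

A protocol or algorithm has *error* $E$ if, for every $(\mathcal H,R)$, its output is within $E$ of $f(\mathcal H,R)$ with probability at least $2/3$. Local computation is free.

### 1.2 Contributions

The following hold for every stable generic aggregate.

- A protocol of cost $s$ and error $\alpha m$ yields a probe algorithm with error $(\alpha+\epsilon)m$ and $(s\log|U|/\epsilon)^{O(1)}$ probes. Conversely, $q$ probes yield a protocol of cost $O(q\log|U|)$ (Theorem 1).
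- Membership tests can replace the probes at a further factor $|U|/m$. In dense universes, every polynomial query lower bound for additive estimation therefore gives a polynomial lower bound on interactive communication, at slightly smaller error.
- These lower bounds apply to memory plus disk traffic, for arbitrary indexes and any number of passes (Corollary 1).

### 1.3 Related Work

The closest general result is due to Ghazi, Kamath and Sudan [2]. They determine the communication complexity of permutation-invariant functions of two bit strings, up to a polynomial and an additive logarithm; see [3, 4] for quantum counterparts. In our terms their history is a single set, so the function depends on three counts. We require stability, but allow arbitrary histories. Once the history numbers the keys, $f$ can be any stable function of $R$.

Structured histories appear in Boolean Hidden Matching and its generalizations [5, 6, 7, 8, 9]. Those results concern one-way protocols and predicates applied to disjoint blocks.

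Lifting theorems [10, 11] simulate interactive protocols by decision trees, after encoding each input bit in a gadget with a polynomially large domain. We cannot use such an encoding, because we may only rename keys and alter an $\epsilon$ fraction of the stream. The opposite direction, deriving query lower bounds from communication, is the method of [12].

We borrow three tools. The decomposition into spread sets comes from [10]. Lemma 4 is a weak form of the level-$d$ inequality for global functions [13, 14], and its proof follows those works. Lemma 1 is a version of the pinning lemma [15, 16]. Fei, Minzer and Wang [17] combined the first two tools to prove a multi-pass lower bound for Max-Cut. The new step here is to show that, after a few samples, *every* distribution on streams makes random renaming behave enough like a lifting gadget to support a simulation.

## 2 Approach

Uniform samples alone cannot replace interaction. If the history pairs up the keys, Bob can name a pair and ask whether both keys are present, whereas $o(\sqrt m)$ samples rarely contain a whole pair. Our algorithm therefore has a sampling phase and an adaptive phase.

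**Intuition.** By the minimax principle, we may assume that the stream comes from a known distribution. After enough samples, no short description of the stream says much more about a typical key. We group keys of similar posterior probability into small random blocks and rename the keys within each block. Two likely streams then couple Alice's input to Bob's through nearly orthogonal operators. Consequently, information that Bob spreads over many blocks is useless for almost every stream. When a player concentrates information on a few blocks, we read those blocks with probes.

We assume that the protocol has $s$ rounds, in each of which Alice sends one bit and then Bob sends one bit. Algorithm 1 fixes the parameters, where $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Initialize Parameters**
>
> 1. $\eta=\epsilon/10$, $\ \gamma=1/(10^4s)$, $\ D=\lceil s(s+1)\log_2(1/\gamma)\rceil$, $\ \theta=1/(10^3D)$
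> 2. $N=3000D^2$, $\ d_0=\lceil N/\eta\rceil$, $\ \lambda=\gamma^2/(100N)$, $\ \delta=\lambda^2/(128D^2)$
> 3. $\Lambda=d_0\ln(1/\delta)+\ln\big(100\,d_0\,s\,4^s(2s|U|+1)^N\big)$
> 4. $\xi=\eta\delta/C_0$, $\ t=\lceil C_0\Lambda/\xi^2\rceil$, $\ \kappa=C_0\,tN\ln|U|$

Each parameter and its reciprocal is bounded by a polynomial in $s\log|U|/\epsilon$. We assume
$$m\ge 10\,tN/(\eta\xi^2),\tag{1}$$
since otherwise we can afford to read all of $R$. Entropies are in nats. Chernoff bounds are also used for sampling without replacement, as justified in [18].

### 2.1 Processing Streaming Data

Let $Z$ be a random $m$-subset of $U$ with an arbitrary known distribution. The algorithm first draws $r$ independent uniform samples from $Z$. Write $\mathcal S$ for these samples, $\nu$ for the law of $Z$ given $\mathcal S$, and $p_u=\Pr_\nu[u\in Z]$.

**LEMMA 1.** *There is $r\le\mathrm{poly}(s\log|U|/\epsilon)$ with the following property. Let $V$ be any random variable with $I(V;Z\mid\mathcal S)\le\kappa$, and let $w\in[0,1]^U$ be a function of $(V,\mathcal S)$. Then*
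$$\Pr\big[\,|\langle w,1_Z-p\rangle|>\eta\xi^2m\,\big]\le0.01 .$$

PROOF. Put $\zeta=\eta\xi^2/200$ and $k=\lceil(\kappa+1)/\zeta^2\rceil$. Let $J_1,J_2,\dots$ be independent uniform samples from $Z$, and let $h(j)=H(J_{j+1}\mid J_1,\dots,J_j)$. This sequence is nonincreasing and lies in $[0,\ln|U|]$. Hence some $r\le k\lceil\ln|U|/\zeta^2\rceil$ satisfies $h(r)-h(r+k)\le\zeta^2$.

Let $V'$ consist of $V$ and the sign of $\langle w,1_Z-p\rangle$. Draw the samples after the $r$th independently of $V'$, given $Z$ and $\mathcal S$. Then
$$k\,H(J_{r+1}\mid\mathcal S,V')\ge H(J_{r+1},\dots,J_{r+k}\mid\mathcal S,V')\ge k\,h(r+k)-(\kappa+1).$$
Thus $I(J_{r+1};V'\mid\mathcal S)\le2\zeta^2$. Apply Pinsker's inequality to the product of the sign and $w(J_{r+1})$. This gives $\mathbb E|\langle w,1_Z-p\rangle|\le2\zeta m$, and Markov's inequality finishes the proof. ∎

Divide $U$ into *classes* $U_i=\{u:\lfloor p_u/\xi\rfloor=i\}$. Put $m_i=\sum_{u\in U_i}p_u$ and $\bar p_i=m_i/|U_i|$. Keep only the classes with $m_i\ge\eta\xi m$. The discarded classes have total mass at most $2\eta m$.

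List each kept class in the order $\pi$ and cut it into *blocks* of $b_i=\lceil t/((1-\eta)\bar p_i)\rceil$ keys, ignoring the remainder. The nominal number of stream keys in such a block is
$$e_i=b_i\bar p_i\in\Big[\tfrac t{1-\eta},\ \tfrac t{1-\eta}+1\Big].$$
To *open* a block is to find its intersection with the stream.

Call an $m$-set $z$ *typical* if $|z\cap U_i|=(1\pm\xi)m_i$ for every kept class. Call it *even* if $|z\cap B|=(1\pm2\xi)e_i$ for every block $B$, where $i$ is the class of $B$. An even set has between $t$ and $2t$ keys in every block.

### 2.2 Processing Historical Data

For an $m$-set $z$, we define a random input to the protocol. Perform the following steps independently in each block $B$.

1. Choose a uniform $t$-subset of $z\cap B$, or of $B$ if $|z\cap B|<t$.
2. Retain a uniform $\lfloor(1-\eta)t\rfloor$-subset of it, and extend that subset uniformly to a $t$-subset of $B$.
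3. Choose a uniform permutation $y_B$ of $B$, and let $x_B$ be the image of the resulting set.

Let $y$ be the product of the $y_B$. Bob receives the renamed history $y\mathcal H$. Alice receives $R_x$, the union of the $x_B$ padded to size $m$ by a fixed rule.

If $z$ is even, the retained keys lie in $z$, and their number is at least
$$\sum_i\lfloor(1-\eta)t\rfloor\,(m_i/e_i-1)\ge(1-6\eta)m .$$
Genericity and stability therefore give
$$|f(y\mathcal H,R_x)-f(\mathcal H,z)|\le6\eta m.\tag{2}$$

Write $\mu$ for the uniform measure on any of these spaces or their products. Norms, and expectations of functions on these spaces, are taken under $\mu$. Both $x_B$ and $y_B$ are uniform, whatever $z$ is. Let $k_z(x_B,y_B)$ be their joint density, which depends only on $z\cap B$. For several blocks, $k_z$ denotes the product of their densities.

Define the operator $A_{z,B}$ by $(A_{z,B}\,g)(x_B)=\sum_{y_B}\mu(y_B)k_z(x_B,y_B)g(y_B)$. It preserves constants and means. Let $\|\cdot\|_0$ denote operator norm on functions of mean zero.

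Call a block $B$ of class $i$ *balanced* for $(z,z')$ if
$$|z\cap B|,\ |z'\cap B|=(1\pm10\xi)e_i\qquad\text{and}\qquad|z\cap z'\cap B|=(\bar p_i\pm10\xi)e_i .$$

**LEMMA 2.** *Always $\|A_{z,B}\|_0\le1-\eta$. If $B$ is balanced for $(z,z')$, then $\|A_{z,B}A_{z',B}^*\|_0\le\delta$.*

PROOF. Let $b=|B|$, so that $b-t\ge\eta b$. Let $\mathcal N$ be the Markov operator of step 2. Let $P_j$ move a $t$-set to a uniform $t$-set that meets it in $j$ keys. Then
$$A_{z,B}A_{z',B}^*=\mathcal N\,\mathbb E[P_j]\,\mathcal N,$$
where $j$ is the intersection size of independent outcomes of step 1 for $z$ and $z'$.

We use the standard decomposition of functions on $t$-subsets of $B$ (see [19]). There are orthogonal spaces indexed by $0\le d\le\min(t,b-t)$, and every permutation-invariant operator is scalar on each. The $d$th space contains $\prod_{l\le d}(1[u_l\in x]-1[v_l\in x])$ for any $2d$ distinct keys $u_l,v_l$. We compute eigenvalues by evaluating at a set $x$ that contains every $u_l$ and no $v_l$.

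For $\mathcal N$, symmetry makes the expectation vanish unless every $u_l$ is retained. The eigenvalue is thus at most $(1-\eta)^d$ in absolute value. Taking $z'=z$ proves the first claim.

For $P_j$, compare sampling with and without replacement. The eigenvalue is within $d^2/t+d^2/(b-t)$ of $\rho_j^d$, where
$$\rho_j=\frac jt-\frac{t-j}{b-t}=\frac{j/t-t/b}{1-t/b}.$$
In a balanced block,
$$\frac{\mathbb E j}t=\frac{t\,|z\cap z'\cap B|}{|z\cap B|\,|z'\cap B|}=\frac tb\pm O(\xi).$$
Also $\mathrm{Var}\,j\le t$, since $j$ is a sum of negatively correlated indicators. Hence $\mathbb E|\rho_j|=O(\xi/\eta)$. Every eigenvalue of the product with $d\ge1$ is therefore at most
$$(1-\eta)^{2d}\big(O(\xi/\eta)+2d^2/(\eta t)\big)=O\big(\xi/\eta+1/(\eta^3t)\big)\le\delta$$
in absolute value. ∎

For a set $Q$ of blocks, let $z_Q$ be the part of $z$ inside them. Write $z\sim_Qz'$ if $\|A_{z,B}A_{z',B}^*\|_0>\delta$ for some block $B\notin Q$. This relation is symmetric.

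Call $z$ in the support of $\nu$ *isolated* if it is typical and even, and if for every $Q$ with $|Q|\le N$,
$$\Pr_{Z'\sim\nu}\big[Z'\text{ is typical and }Z'\sim_Qz\ \big|\ Z'_Q=z_Q\big]\le e^{-\Lambda}.$$

**LEMMA 3.** *With probability at least $0.95$ over $(Z,\mathcal S,\pi)$, the set $Z$ is isolated.*

PROOF. Apply Lemma 1 with $V$ the kept class whose count deviates most, and $w$ its indicator. This shows that $Z$ is typical except with probability $0.01$. By a Chernoff bound, a typical set is even except with probability $0.01$.

For each $Q$ with $|Q|\le N$ and each possible content of $Q$, draw a list of $\lceil5e^\Lambda\rceil$ independent sets from $\nu$ conditioned on that content. A *witness* is a set $Q$ together with an entry $Z'$ of the list for $Z_Q$, such that $Z'$ is typical and $Z'\sim_QZ$. If $Z$ is typical and even but not isolated, a witness exists except with probability $e^{-5}<0.01$.

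Let $V$ consist of $\pi$, all the lists, and a description of the first witness. The description gives $Q$, $Z_Q$, the position of $Z'$ in its list, and the kept class $i$ maximizing $|\langle1_{Z'\cap U_i},1_Z-p\rangle|$. It is blank if $Z$ is not even or there is no witness.

Given $\mathcal S$, the order and the lists are independent of $Z$. The description has at most $e^\kappa$ values, because $|Z_Q|\le2tN$. So Lemma 1 applies with $w=1_{Z'\cap U_i}$. Except with probability $0.01$, the described witness satisfies
$$|Z\cap Z'\cap U_i|=\sum_{u\in Z'\cap U_i}p_u\pm\xi m_i=(\bar p_i\pm4\xi)m_i\quad\text{for every kept class }i.\tag{3}$$

Now fix the indices of the blocks in $Q$, a position in the list, and the index of a block $B\notin Q$, of class $i$. Condition on $\mathcal S$, on $Z$, on the key sets of the blocks in $Q$, and on the entry $Z'$. Then $B$ is a uniform $b_i$-subset of the remaining keys of $U_i$.

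Suppose that $Z$ and $Z'$ are typical, that (3) holds, and that $|Z_Q|\le2tN$. By (1), removing the blocks of $Q$ shifts each of the three expected counts in $B$ by at most $\xi e_i$. So $B$ is balanced except with probability $6e^{-\Omega(\xi^2t)}$.

There are $e^{O(\Lambda)}$ choices of $Q$, position and $B$. By the choice of $t$, these failures have total probability at most $0.01$. When none occurs, Lemma 2 rules out a witness satisfying (3). Adding the five error probabilities proves the lemma. ∎

### 2.3 Answering a Query

Fix $\mathcal S$, $\pi$ and the coins of the protocol. We show how to sample its transcript on the input of Section 2.2 while opening at most $N$ blocks.

#### 2.3.1 Spread Sets

A function $\varphi$ on a finite product space has an orthogonal decomposition $\varphi=\sum_S\varphi_S$. Here $\varphi_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Put $\varphi^{=d}=\sum_{|S|=d}\varphi_S$.

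Call $\varphi$ *flat* if $|\varphi|\le2^D$ and $\mathbb E\big[|\varphi|\ \big|\ x_S=a\big]\le2^{|S|}$ for all $S$ and $a$, including $S=\emptyset$.

**LEMMA 4.** *If $\varphi$ is flat, then $\|\varphi^{=d}\|_2\le(8D)^d$.*

PROOF. Let $\rho=1/(2D)$. In a Hilbert space, let $v$ be a fixed vector and $W$ a random vector of mean zero. Taylor's theorem gives
$$\mathbb E\|v+\rho W\|^D\le\|v\|^D+\tfrac18\,\mathbb E\big[\|W\|^2(\|v\|+\rho\|W\|)^{D-2}\big].$$
The last term is at most $\|v\|^{D-2}\,\mathbb E\|W\|^2+\mathbb E\|W\|^D$. Therefore
$$\mathbb E\|v+\rho W\|^D\le\big(\|v\|^2+\mathbb E\|W\|^2\big)^{D/2}+\mathbb E\|W\|^D.\tag{4}$$

Let $\partial_{T,a}P$ be $\sum_{S\supseteq T}P_S$ with $x_T$ set to $a$. For every Hilbert-valued function $P$,
$$\Big\|\sum_S\rho^{|S|}P_S\Big\|_D^D\le\sum_T\mathbb E_a\|\partial_{T,a}P\|_2^D.\tag{5}$$
This follows by induction on the number of coordinates, applying (4) to the last one. In the first resulting term, absorb that coordinate into the Hilbert space; induction gives the sets $T$ that omit it. In the second, fix its value; induction gives the sets that contain it.

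We now prove the lemma by induction on $d$, the case $d=0$ being immediate. Take $P=\varphi^{=d}$ and $M=\max_{T,a}\|\partial_{T,a}P\|_2\ge\|P\|_2$. Since $\sum_T\mathbb E_a\|\partial_{T,a}P\|_2^2=2^d\|P\|_2^2$, inequality (5) gives $\|P\|_D\le(4D)^dM$.

If the maximum is attained at $T=\emptyset$, Hölder's inequality gives
$$\|P\|_2^2=\langle\varphi,P\rangle\le\|\varphi\|_{D/(D-1)}\|P\|_D\le2(4D)^d\|P\|_2 ,$$
which suffices. Otherwise, note that $\partial_{T,a}\varphi$ is a signed sum of conditional expectations, one for each subset of $T$. Hence $3^{-|T|}\partial_{T,a}\varphi$ is flat, and induction gives $M\le3^{|T|}(8D)^{d-|T|}\le(8D)^d$. ∎

A nonempty set $X$ is *$\beta$-spread* if $\Pr_{x\in X}[x_S=a]\le\beta^{|S|}\mu(a)$ for all $S$ and $a$.

Any set has a *$\beta$-decomposition*, built as follows with a fixed rule for ties. Let $X_0$ be what remains of the set. Choose a maximal $I$ for which some $a$ satisfies $\Pr_{x\in X_0}[x_I=a]\ge\beta^{|I|}\mu(a)$. Remove the *part* $\{x\in X_0:x_I=a\}$ and repeat. The part has *label* $(I,a)$. Its *core* $X'$ is its projection to the coordinates outside $I$.

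**OBSERVATION 1.** *Every core is $\beta$-spread, and distinct parts have distinct labels. For every $\tau>0$, the parts with $\mu(X')<\tau\beta^{|I|}$ have total measure at most $\tau$.*

Spreadness follows from the maximality of $I$. The last claim holds because $\mu(X')\ge\beta^{|I|}\mu(X_0)$, so such parts arise only once $\mu(X_0)<\tau$.

#### 2.3.2 Simulation

A *state* $\sigma$ records all choices made so far. It determines the set $Q$ of opened blocks, values $(x_Q,y_Q)$ on them, sets $X$ and $Y$ of possible values on the other blocks, and a scale $\omega$. Initially $Q=\emptyset$, the sets $X$ and $Y$ are the full spaces, and $\omega=1$. Put
$$\varphi=1_X/\omega,\qquad g=1_Y/\mu(Y),\qquad A_z=\bigotimes_{B\notin Q}A_{z,B},\qquad\psi_z=A_zg .$$
For a set $I$ of unopened blocks, let $Y_b$ be the section of $Y$ at $y_I=b$. Then
$$\psi_z^I(a):=\mathbb E[\psi_z\mid x_I=a]=\sum_b\mu(b)\,k_z(a,b)\,\mu(Y_b)/\mu(Y),$$
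which can be computed once the blocks of $I$ are open.

> **Algorithm 2: One Round of the Simulation on Stream $z$**
>
> 1. Split $X$ by Alice's next bit, and take the $(1+\theta)$-decomposition of each half. Choose a part with probability proportional to its measure. Let it have label $(I,a)$ and core $X'$. Stop if $\mu(X')<\gamma(1+\theta)^{|I|}\omega$.
> 2. Open $I$. Stop if $|\psi_z^I(a)-1|>\gamma$. Otherwise choose $y_I=b$ with probability proportional to $\mu(b)k_z(a,b)\mu(Y_b)$.
> 3. Split $Y_b$ by Bob's next bit, and take the $2$-decomposition of each half. Choose a part with probability proportional to its measure. Let it have label $(J,c)$ and core $Y'$. Stop if $\mu(Y')<\gamma^{s+1}2^{|J|}\mu(Y)$.
> 4. Open $J$. Choose $x_J=a'$ with probability $\mu(a')k_z(a',c)$. Stop if the section $X'_{a'}$ is empty. Otherwise set $X\leftarrow X'_{a'}$, $Y\leftarrow Y'$ and $\omega\leftarrow\mu(X')$.

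The stopping rules guarantee
$$1\ge\omega\ge\gamma^s(1+\theta)^{\sum|I|}\qquad\text{and}\qquad1\ge\mu(Y)\ge2^{-D}\,2^{\sum|J|}.$$
Thus $\sum|J|\le D$, and at most $N$ blocks are opened. In every state $g$ is flat. So is $\varphi/2$, because
$$\mathbb E[\varphi\mid x_S]\le(1+\theta)^{|J|+|S|},\tag{6}$$
where $J$ is the set from the preceding round.

Call a state *good for $z$* if $\|\psi_z^{=d}\|_2\le\lambda^d$ for all $1\le d\le d_0$. The initial state is good.

**LEMMA 5.** *In a state that is good for $z$:*

1. *$\mathbb E\big[\varphi\,|\psi_z-1|\big]\le\gamma$.*
2. *$\mathbb E\big[\varphi(x)\,|\psi_z^{I(x)}(x_{I(x)})-1|\big]\le\gamma^2$ for any choice of sets $I(x)$ of size at most $N$.*

PROOF. The function $\frac12\varphi\cdot\mathrm{sign}(\psi_z-1)$ is flat. Use Lemma 4 on the levels up to $d_0$, and the first claim of Lemma 2 on the higher levels. The first expectation is then at most
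$$2\sum_{d\ge1}(8D\lambda)^d+2^{2D}(1-\eta)^{d_0}\le\gamma .$$

For the second claim, $\psi_z^I-1=\sum_{\emptyset\ne S\subseteq I}(\psi_z)_S$. By Cauchy–Schwarz,
$$|\psi_z^I-1|\le\sum_{d=1}^NN^{d/2}\Big(\sum_{|S|=d}(\psi_z)_S^2\Big)^{1/2},$$
and the right side does not depend on $I$. Flatness gives $\mathbb E[\varphi\,(\psi_z)_S^2]\le2^{|S|+1}\|(\psi_z)_S\|_2^2$. A second use of Cauchy–Schwarz bounds the expectation by $2\sum_{d\ge1}(\sqrt{2N}\lambda)^d\le\gamma^2$. ∎

The *real run* on $z$ draws $(x,y)$ as in Section 2.2. It follows Algorithm 2, but always takes the part or value determined by $(x,y)$. Unless it stops, it produces the true transcript. It never stops in step 4.

The inputs reaching $\sigma$ are exactly those with the recorded values on $Q$ and with the remaining values in $X\times Y$. Define
$$w_z(\sigma)=\mu(x_Q,y_Q)\,k_z(x_Q,y_Q),\qquad W_z(\sigma)=w_z(\sigma)\,\omega\,\mu(Y).$$
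For any event $E$ about Alice's unopened blocks,
$$\Pr[\text{the real run reaches }\sigma\text{ and }E\text{ holds}]=W_z(\sigma)\,\mathbb E[\varphi\,\psi_z1_E].\tag{7}$$

**LEMMA 6.** *For $Z\sim\nu$, the probability that $Z$ is isolated and the real run reaches a state that is not good for $Z$ is at most $0.01$.*

PROOF. Fix a state, a content for its opened blocks $Q$, and a level $1\le d\le d_0$. Let $\mathcal Z$ be the family of isolated sets with that content and with $\|\psi_z^{=d}\|_2>\lambda^d$.

Each $z\in\mathcal Z$ satisfies $z\sim_Qz$. Otherwise Lemma 4 would give $\|\psi_z^{=d}\|_2\le\delta^{d/2}(8D)^d\le\lambda^d$.

Take a maximal subfamily of $\mathcal Z$ in which no two distinct members are related by $\sim_Q$, and let $n$ be its size. For each member put
$$v_z=A_z^*\psi_z^{=d}\big/\|\psi_z^{=d}\|_2 .$$
Then $\|v_z\|_2\le1$ and $\langle g^{=d},v_z\rangle>\lambda^d$. For distinct members, $|\langle v_z,v_{z'}\rangle|\le\delta^d$, since $A_zA_{z'}^*$ has norm at most $\delta^d$ on level $d$. If $n\ge1$, summing the vectors and applying Lemma 4 gives
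$$n\lambda^d<(8D)^d\sqrt{n+n^2\delta^d}.$$
As $(\lambda/8D)^2=2\delta$, it follows that $n<\delta^{-d}$.

Every set in $\mathcal Z$ is typical and is related to one of these $n$ isolated sets. So, conditionally on the content of $Q$, the family $\mathcal Z$ has probability at most $\delta^{-d}e^{-\Lambda}$.

The real run reaches $\sigma$ with probability at most $w_z(\sigma)$, which depends on $z$ only through $z_Q$. Hence $\sigma$ contributes at most $d_0\delta^{-d_0}e^{-\Lambda}\,\mathbb E_\nu[w_Z(\sigma)]$ to the probability in the lemma.

A state is determined by its values $(x_Q,y_Q)$ and its *outline*, which lists the bits sent and the step at which each block was opened. For a fixed outline, the weights $w_z$ sum to at most one. After the initial state there are at most $s4^s(2s|U|+1)^N$ outlines. The choice of $\Lambda$ completes the proof. ∎

**LEMMA 7.** *For each $z$, let $\mathcal A(z)$ be any set of transcripts. For $Z\sim\nu$,*
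$$\Pr[\text{simulated transcript}\in\mathcal A(Z)]\ \ge\ \frac{\Pr[Z\text{ is isolated and true transcript}\in\mathcal A(Z)]-0.02}{1.01}.$$

PROOF. Fix $z$, and let $\mathrm{Sim}_z(\sigma)$ be the probability that the simulation reaches $\sigma$. Multiplying the probabilities of the four choices in Algorithm 2 gives, for a successor $\sigma'$,
$$\frac{W_z(\sigma')}{\mathrm{Sim}_z(\sigma')}=\frac{W_z(\sigma)}{\mathrm{Sim}_z(\sigma)}\cdot\mathbb E[\varphi]\cdot\psi_z^I(a).$$
The last two factors are at most $(1+\theta)^{|J|}$, with $J$ as in (6), and $1+\gamma$. Since $(1+\gamma)^{s+1}(1+\theta)^D<1.01$, we have $W_z\le1.01\,\mathrm{Sim}_z$ in every state.

For a good final state, (7) and Lemma 5 bound its real probability by $W_z(\sigma)(\mathbb E[\varphi]+\gamma)$. By the same product estimate, this is also at most $1.01\,\mathrm{Sim}_z(\sigma)$.

It remains to bound the probability that the real run stops in a round that starts from a good state $\sigma$.

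*Steps 1 and 2.* Let $E$ be the event of stopping in either step. Observation 1 bounds the contribution of step 1 to $\mathbb E[\varphi1_E]$ by $2\gamma$. The second part of Lemma 5 and Markov's inequality bound that of step 2 by $\gamma$. By (7) and the first part of Lemma 5, the real probability is at most $4\gamma W_z(\sigma)$.

*Step 3.* Fix Alice's part $(I,a)$ and the value $b$. By Observation 1, Bob's remaining inputs that cause a stop have measure at most $2\gamma^{s+1}\mu(Y)$. Drop the constraint on Alice's remaining blocks, and sum over $b$ using $\sum_b\mu(b)k_z(a,b)=1$. This bounds the probability for the given part by $2w_z(\sigma)\mu(a)\gamma^{s+1}\mu(Y)$.

A part that passes step 1 has measure at least $\mu(a)\gamma\omega$, and $\mu(X)\le2\omega$. So the numbers $\mu(a)$ sum to at most $2/\gamma$. Since $\omega\ge\gamma^{s-1}$ at the start of a round, the total is again at most $4\gamma W_z(\sigma)$.

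Summing over states and rounds gives a stopping probability of at most $8.08\,s\gamma<0.01$. Together with Lemma 6 and the bound for good final states, this proves the claim. ∎

### 2.4 Performance

**LEMMA 8.** *Except with probability $0.02$, the samples and any $N$ blocks can be obtained with $\mathrm{poly}(s\log|U|/\epsilon)$ quantile probes, or with $|U|/m$ times as many membership tests.*

PROOF. A probe at a uniform rank returns a uniform sample that is independent of $\pi$.

For a kept class $i$, let $\ell_i=\lceil2b_i|U|/|U_i|\rceil$. Consider any interval of $\ell_i$ consecutive keys in the order $\pi$. In expectation it contains at least $2b_i\ge2t$ keys of $U_i$, and $O(t/(\eta\xi))$ keys of the stream. By Chernoff and union bounds, with probability $0.99$ every such interval, for every kept class, contains more than $b_i$ keys of $U_i$ and $O(t/(\eta\xi))$ keys of the stream. Each block then lies inside such an interval. We open it by a binary search over ranks, followed by reading consecutive ranks.

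With membership tests, a block costs $b_i=O(t|U|/(\eta\xi m))$ tests. A sample costs $|U|/m$ tests in expectation, by rejection sampling. Markov's inequality bounds the total cost of the samples. ∎

We can now state the overall guarantee.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $f$ be a stable generic aggregate of a history and an $m$-subset of $U$. Let $\alpha\ge0$, $0<\epsilon<1$ and $s\ge1$. If $f$ has a protocol of cost $s$ and error $\alpha m$, then it can be estimated with error $(\alpha+\epsilon)m$ using either*

1. *at most $(s\log_2|U|/\epsilon)^C$ quantile probes, or*
2. *at most $(|U|/m)\,(s\log_2|U|/\epsilon)^C$ membership tests.*

*Conversely, an algorithm with $q$ probes or tests gives a protocol of cost $O(q\log|U|)$ with the same error.*

PROOF. Raise the success probability of the protocol to $0.9$ by taking the median of a constant number of runs.

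Let $f_0=\min_Rf(\mathcal H,R)$. This number is unchanged by renaming, and $f(\mathcal H,\cdot)$ takes values in $[f_0,f_0+m]$. Have Bob clip his estimate to this interval and announce its offset from $f_0$ to within $\eta m$. The estimate can now be read from the transcript. After adding dummy bits, the protocol has $O(s+\log(1/\epsilon))$ rounds of the form used above, and we set the parameters accordingly.

Fix $\mathcal H$ and any distribution of $Z$. Draw the samples and the protocol's coins, run Algorithm 2, and output the estimate in the simulated transcript. Let $\mathcal A(z)$ be the set of transcripts whose estimate is within $(\alpha+7\eta)m$ of $f(\mathcal H,z)$.

The protocol's coins are independent of its input. By (2) and Lemma 3, with probability at least $0.85$ the set $Z$ is isolated and the true transcript lies in $\mathcal A(Z)$. Average Lemma 7 over $\mathcal S$, $\pi$ and the coins, and halt the algorithm if it exceeds the budget of Lemma 8. It succeeds with probability at least $0.83/1.01-0.02>2/3$.

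The budget does not depend on the distribution of $Z$. There are finitely many streams, and finitely many deterministic strategies with this budget and this output grid. The minimax theorem therefore gives one randomized algorithm that succeeds with probability $2/3$ on every $R$.

For the converse, the shared coins supply $\pi$. Bob runs the algorithm, and Alice answers each probe or test. ∎

## 3 Applications

Consider an algorithm with $M$ bits of memory. Its disk and initial memory may contain any randomized function of the history. It may make any number of passes over the stream. During these passes it makes at most $a$ disk accesses, each moving at most $b$ bits including the address. After the last pass, its access to the disk is unlimited.

**COROLLARY 1.** *Let $f$ be stable and generic, and suppose that error $(\alpha+\epsilon)m$ requires $q$ quantile probes. Then any such algorithm with error $\alpha m$ satisfies*
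$$1+M+ab=\Omega\big(\epsilon\,q^{1/C}/\log|U|\big).$$
*If $q$ membership tests are required, the same holds with $qm/|U|$ in place of $q$.*

PROOF. Bob holds the disk and sends the initial memory. Alice runs the passes, relays each access, and returns the final memory. This protocol has cost $O(1+M+ab)$, so Theorem 1 applies. ∎

The next example shows how an elementary query argument now suffices for a lower bound.

**COROLLARY 2.** *Let the history be a graph on $U$, and let $f$ be the independence number of the subgraph induced by $R$. For infinitely many $m$, with $|U|=2m$, error $m/50$ requires $M+ab=m^{\Omega(1)}$.*

PROOF. By [20], there is $c>0$ such that, for all large $n$, there are $100n$ linear forms over $\mathbb F_2$ in $n$ variables, each involving three variables, of which any $cn$ are linearly independent.

Create a key for each form and each assignment to its three variables. Join two keys if they disagree on a variable. Given right-hand sides, let $R$ contain the four satisfying assignments of each equation. Then $m=400n$, and $f$ is the largest number of equations that can be satisfied together.

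If the right-hand sides come from a uniform assignment, then $f=100n$. If they are uniform bits, then $f\le60n$ except with probability $2^ne^{-2n}$. Any $cn$ adaptive membership tests have the same distribution in the two cases. So error $m/25$ requires $\Omega(m)$ tests, and Corollary 1 applies with $\alpha=\epsilon=1/50$. ∎

## 4 Conclusion

For stable generic aggregates of distinct keys, interaction between a stream and its history is no more powerful than quantile queries on the randomly ordered stream, up to a polynomial overhead and an additional error $\epsilon m$. Whether such an aggregate can be estimated with polylogarithmic communication is thus a question about decision trees.

The exponent of the polynomial is large, and the simulation is not computationally efficient. The probes are adaptive, so the converse does not provide a one-pass algorithm. Streams with repeated keys, and aggregates that rely on a publicly known order of the keys, are outside the theorem. Removing these restrictions, and finding the best exponent, remain open.
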